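\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sharp Chi-Squared Dispersion Bounds and an Alphabet-Free Normal Approximation for Channels with Bounded Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete memoryless channel whose transition probabilities lie within relative distance $\eta<1$ of the output marginal. For $\eta<1/2$, Tavakoli, Nguyen, and Bose compared its dispersion $V$ with its chi-squared information and derived a certified coding rate. We strengthen both results, for all $\eta<1$. (1) We prove $(1-\eta^2)\eta^{-2}\artanh^2(\eta)\,\chi^2\le V\le\arsinh^2\sqrt{\chi^2}$, and both bounds are attained. (2) For error probability $\varepsilon<1/2$, the logarithm of the optimal code size exceeds the input-optimised normal approximation by $\frac12\log(1+nC)$ plus a term between $0$ and $\log(1+\eta(nC)^{1/4})$, where $C$ is the capacity. This holds at every blocklength $n$, up to a constant depending only on $\varepsilon$ and an upper bound on $\eta$. Both ends are attained. The worst-case third-order term of the class is therefore $\frac34\log n$, reached by channels that vary with $n$, whereas a fixed channel of positive capacity in the class has $\frac12\log n$. (3) We obtain arithmetic rate certificates whose gap to the optimal rate is bounded uniformly over the class. With $O(\log n)$ series terms, the gap is $O(1/n)$ for binary-input and for symmetric channels.
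\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix a discrete memoryless channel (DMC) with positive entries and capacity $C>0$. The largest code of length $n$ and average error probability $\varepsilon$ has size given by
\begin{equation}
\log M^*(n,\varepsilon)=nC-\sqrt{nV_\varepsilon}\,Q^{-1}(\varepsilon)+\tfrac12\log n+O(1),
\label{eq:fixed}
\end{equation}
where $V_\varepsilon$ is the channel dispersion \cite{Strassen,PPV,Polyanskiy,TT}. The remainder depends on the channel. Thus \eqref{eq:fixed} gives no guarantee over a class of channels at a given blocklength.

\subsection{Motivation}

Tavakoli, Nguyen, and Bose \cite{TNB} study the class $\mathcal T(\eta)$ of channels with $|t_{ij}/s_j-1|\le\eta$, where $s$ is the output marginal. They expand $I/\chi^2$ around $1/2$ and prove, for $\eta<1/2$, that
\begin{equation}
\frac{1-\eta-\eta^2}{(1+\eta)^2}\,\chi^2\le V\le\frac{1+\eta}{(1-\eta)^2}\,\chi^2+\frac{\eta^4}{4}.
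\label{eq:old}
\end{equation}
From these they build a rate that needs no logarithm of the channel matrix. It is achievable for each fixed channel once $n$ is large enough, and it lies within $O(\eta\chi^2)+O(\eta/\sqrt n)+O(\log n/n)$ of the normal approximation.

Two questions remain. The first is to find the best constants in \eqref{eq:old}. The second is to determine how well mutual information and dispersion predict the optimal code size \emph{uniformly} over $\mathcal T(\eta)$, a class that contains arbitrarily large alphabets and arbitrarily small capacities. We answer both.

\subsection{Main Contributions}

In (C2) and (C3), $\varepsilon\in(0,1/2)$ and $\eta\le\rho_0<1$. The implied constants depend only on $\varepsilon$ and $\rho_0$. The statements hold for all $n\ge1$, under average or maximal error.

\textbf{(C1) Optimal dispersion equivalence.}
For every $\eta\in(0,1)$, the best constants in $c_-\chi^2\le V\le c_+\chi^2$ on $\mathcal T(\eta)$ are
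\[
c_-=\frac{(1-\eta^2)\artanh^2\eta}{\eta^2}=1-\frac{\eta^2}{3}+O(\eta^4),\qquad c_+=1 .
\]
No additive term is needed, and the relative error has order $\eta^2$ instead of $\eta$ (Theorem~\ref{thm:disp}).

\textbf{(C2) Sharp uniform normal approximation.}
Let $N=\max_\pi\{nI(\pi)-\sqrt{nV(\pi)}\,Q^{-1}(\varepsilon)\}$. Every channel in $\mathcal T(\eta)$ satisfies
\[
-O(1)\le\log M^*-N-\tfrac12\log(1+nC)\le\log\bigl(1+\eta(nC)^{1/4}\bigr)+O(1)
\]
(Theorem~\ref{thm:main}). Binary-input and symmetric channels attain the lower end (Corollary~\ref{cor:special}). For every $\eta$ and $n$, some channel with six outputs attains the upper end (Theorem~\ref{thm:sharp}).

\textbf{(C3) Uniformly certified rates.}
For each $k\ge1$ we give an achievable rate computed from $k$ terms of a rational series. Maximised over the input law, it falls short of the optimal rate by at most
\[
O(\eta^{2k-1}C)+\frac{\log(1+\eta(nC)^{1/4})+O(1)}{n}.
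\]
The logarithmic term is absent for binary-input and symmetric channels (Theorem~\ref{thm:cert}).

\subsection{Relation to Prior Work}

The $\frac12\log n$ in \eqref{eq:fixed} is due to Polyanskiy \cite{Polyanskiy} for achievability and to Tomamichel and Tan \cite{TT} for the converse. Moulin \cite{Moulin} bounds the constant term under regularity conditions. These results concern a fixed channel as $n\to\infty$, and in that limit they are more precise than our general upper bound. Theorem~\ref{thm:sharp} shows that their third-order term cannot hold uniformly, even after the input is re-optimised for each $n$.

The closest work on very noisy channels is by Fereydounian et al.\ \cite{FHJM}. For the binary symmetric channel (BSC) with $C=o(n^{-1/3})$, they obtain the term $\frac12\log(nC)$ with remainder $O(\log\log(nC))$. Corollary~\ref{cor:special} has a bounded remainder, needs no relation between $n$ and $C$, and covers every binary-input or symmetric channel in the class. Mahmood \cite{Mahmood} proves channel-uniform approximations for a different problem, Gaussian sources over block erasure channels.

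Comparisons between relative entropy and $\chi^2$ are developed in \cite{SV,NS,Sason}. Theorem~\ref{thm:disp} concerns the variance instead. Its weakest consequence, $V\le\chi^2$, already follows from the inequality between the geometric and logarithmic means.

We borrow several tools. The achievability proof is the random-coding union argument of \cite{PPV,Polyanskiy}, made uniform by Theorem~\ref{thm:disp}. The converse tests each codeword against a mixture of product laws, as in \cite{Hayashi,TT}. The gradient of the variance, and the use of a perturbed input law, appear in \cite{Moulin}. The main new step is to replace the net on the output simplex in \cite{TT}, whose cost grows with the alphabet, by a one-parameter family of output laws tilted by the column means. The extremal channels of Theorem~\ref{thm:sharp} show that the size of this family is of the right order.

\subsection{Paper Organisation}

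Section~\ref{sec:setup} gives definitions and standard estimates. Section~\ref{sec:main} proves (C1) and the bounds in (C2). Section~\ref{sec:extremes} shows that both ends of (C2) occur. Section~\ref{sec:cert} derives (C3).

\section{Setup and Notation}
\label{sec:setup}

A DMC is a finite stochastic matrix $T=[t_{ij}]$ with rows $t_i$ and no zero column. Logarithms are natural. An input law $\pi$, which may have zeros, induces the output law $s=\pi T$. For laws $p,q$, we write $D(p\|q)$ and $V(p\|q)$ for the mean and variance of $\log(p/q)$ under $p$. An input word $x$ of length $n$ has product output law $t_x$. Both $D(t_x\|q^n)$ and $V(t_x\|q^n)$ are sums over the letters of $x$.

\begin{definition}[Information and column statistics]
Put $\imath_{ij}=\log(t_{ij}/s_j)$ and $\delta_{ij}=t_{ij}/s_j-1$. Under the joint law $\pi_it_{ij}$, the variable $\imath$ has mean $I=I(\pi)$ and variance $V=V(\pi)$. Given the output $j$, it has mean $\mu_j\ge0$ and variance $\sigma_j^2$. Set
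\[
\chi^2=\chi^2(\pi)=\sum_{i,j}\pi_is_j\delta_{ij}^2,\qquad W=\sum_js_j\sigma_j^2 .
\]
The within-column variance $W$ is at most $V$, by the law of total variance.
\end{definition}

\begin{definition}[Column contrast]
Let
\[
\rho=\max_{i,i',j}\frac{t_{ij}-t_{i'j}}{t_{ij}+t_{i'j}},\qquad
\ell=\max_{i,i',j}\log\frac{t_{ij}}{t_{i'j}}=2\artanh\rho .
\]
We consider only channels with positive entries, so $\rho<1$. As in \cite{TNB}, $T\in\mathcal T(\eta)$ means that $\max_{i,j}|\delta_{ij}|\le\eta$ under the given input law.
\end{definition}

If $T\in\mathcal T(\eta)$ with $\eta<1$, then $t_{ij}/t_{i'j}\le(1+\eta)/(1-\eta)$, so $\rho\le\eta$. We work with $\rho$ because it does not depend on the input law. Any two mixtures of rows have log-ratio at most $\ell$ in absolute value. In particular, $|\imath|\le\ell$ for every $\pi$.

Let $\pi^*$ be a capacity-achieving input and $s^*=\pi^*T$. Then $D(t_i\|s^*)\le C$ for all $i$, with equality when $\pi_i^*>0$ \cite[Thm.~4.5.1]{Gallager}. Hence $V(\pi^*)=\sum_i\pi_i^*V(t_i\|s^*)$.

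\begin{definition}[Optimised normal approximation]
For $\varepsilon\in(0,1/2)$ put $z=Q^{-1}(\varepsilon)>0$, where $Q=1-\Phi$ is the standard normal tail. Define
\[
\kappa=nC,\qquad N=\max_\pi\bigl\{nI(\pi)-z\sqrt{nV(\pi)}\bigr\}.
\]
The largest sizes of length-$n$ codes with maximal and average error at most $\varepsilon$ are $M^*_{\max}\le M^*_{\rm avg}$. A statement about $M^*$ applies to both.
\end{definition}

\emph{Convention.} We fix $\varepsilon\in(0,1/2)$ and $\rho_0\in(0,1)$, and assume $\rho\le\rho_0$. The symbols $O(\cdot)$ and $\asymp$, and the words ``constant'', ``large'' and ``small'', refer to bounds that depend \emph{only} on $\varepsilon$ and $\rho_0$. For example, $\ell\asymp\rho$.

\subsection{Standard Estimates}

\begin{lemma}[Moment comparison]
\label{lem:mom}
Let $L=\log(p/q)$ satisfy $|L|\le b$, and put $D=D(p\|q)$. Then
\[
2e^{-2b}D\le V(p\|q)\le2e^{2b}D,\qquad
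2e^{-b}D\le\EX_pL^2\le2e^{b}D,\qquad
\EX_pL^2\le\chi^2(p\|q)\le e^b\,\EX_pL^2 .
\]
\end{lemma}

\begin{proof}
The function $\psi(u)=\log\EX_pe^{-uL}$ has $\psi(0)=\psi(1)=0$ and $\psi'(0)=-D$. So $2D=\psi''(u)$ for some $u\in(0,1)$. This is the variance of $L$ under a law whose density with respect to $p$ lies in $[e^{-2b},e^{2b}]$. The first claim follows from $\Var L=\min_a\EX(L-a)^2$. The second follows from $D=\EX_p[e^{-L}-1+L]$ and Taylor's theorem. For the third, use $\chi^2(p\|q)=4\EX_p\sinh^2(L/2)$ and $1\le\sinh(h)/h\le e^{|h|}$.
\end{proof}

Applied to the joint law and the product of its marginals, the lemma gives
\begin{equation}
I(\pi)\asymp V(\pi)\asymp\chi^2(\pi),\qquad
\max\{0,\kappa-O(\sqrt\kappa)\}\le N\le\kappa .
\label{eq:orders}
\end{equation}
The lower bounds on $N$ come from a point mass and from $\pi^*$.

\begin{lemma}[Normal estimates]
\label{lem:BE}
Let $S$ be a sum of independent variables, each within $b$ of its mean, with $\Var S=\sigma^2>0$. For all real $t$ and all $\Lambda\ge1$,
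\begin{align}
\bigl|\PR[S\le t]-\Phi((t-\EX S)/\sigma)\bigr|&\le b/\sigma,\label{eq:BE}\\
\EX\bigl[\mathbf 1\{S\ge t\}\min\{1,\Lambda e^{t-S}\}\bigr]&\le(1+2b+\log\Lambda)/\sigma .\label{eq:exp}
\end{align}
\end{lemma}

\begin{proof}
By the Berry--Esseen theorem \cite{Shevtsova}, the left side of \eqref{eq:BE} is at most $\sigma^{-3}$ times the sum of the third absolute central moments. That sum is at most $b\sigma^2$. Consequently, an interval of length $a$ has probability at most $(a+2b)/\sigma$. The left side of \eqref{eq:exp} equals $\PR[t\le S\le t+\log\Lambda+\xi]$, where $\xi$ is an independent exponential variable of mean one. Average over $\xi$.
\end{proof}

We will combine \eqref{eq:BE} with the elementary bound
\begin{equation}
|\Phi(-z+u)-\varepsilon|\ge\Phi'(z+1)\,|u|\qquad(|u|\le1).
\label{eq:slope}
\end{equation}

\begin{lemma}[Change of output law]
\label{lem:change}
If $q$ is a mixture of rows, then for every $\pi$,
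\[
I(\pi)=\sum_i\pi_iD(t_i\|q)-D(s\|q),\qquad
\sqrt{V(\pi)}\ge\Bigl(\sum_i\pi_iV(t_i\|q)\Bigr)^{1/2}-O\bigl(\sqrt{D(s\|q)}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\log(t_{ij}/q_j)=\imath_{ij}+\log(s_j/q_j)$. Taking means gives the identity. Minkowski's inequality gives
\[
\Bigl(\sum_i\pi_iV(t_i\|q)\Bigr)^{1/2}\le\Bigl(\sum_i\pi_iV(t_i\|s)\Bigr)^{1/2}+\bigl(\EX_s\log^2(s/q)\bigr)^{1/2}.
\]
Now use $\sum_i\pi_iV(t_i\|s)\le V(\pi)$ and Lemma~\ref{lem:mom}.
\end{proof}

\section{Main Results: Dispersion Equivalence and Uniform Normal Approximation}
\label{sec:main}

\subsection{Optimal Dispersion Equivalence}

\begin{theorem}[Optimal dispersion equivalence]
\label{thm:disp}
Let $c(u)=(1-u^2)u^{-2}\artanh^2u$, with $c(0)=1$. For every channel with $\rho<1$ and every input law,
\begin{equation}
c(\rho)\,\chi^2\le W\le V\le\arsinh^2\sqrt{\chi^2}\le\chi^2 .
\label{eq:disp}
\end{equation}
In particular, $c(\eta)\chi^2\le V\le\chi^2$ on $\mathcal T(\eta)$ for each $\eta\in(0,1)$, and neither constant can be improved.
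\end{theorem}

\begin{proof}
\textbf{Step 1 (Lower bound).}
Fix a column $j$ and put $Z_i=t_{ij}/s_j$. The posterior weights are $\pi_iZ_i$. Writing each variance with an independent copy gives
\[
\sigma_j^2=\frac12\sum_{i,i'}\pi_i\pi_{i'}Z_iZ_{i'}\log^2\frac{Z_i}{Z_{i'}},\qquad
\sum_i\pi_i\delta_{ij}^2=\frac12\sum_{i,i'}\pi_i\pi_{i'}(Z_i-Z_{i'})^2 .
\]
Each term of the first sum is $(h/\sinh h)^2$ times the corresponding term of the second, where $h=\frac12|\log(Z_i/Z_{i'})|\le\artanh\rho$. This factor equals $c(\tanh h)$ and decreases in $h$. Multiply by $s_j$ and sum over $j$. The monotonicity also gives $c(\rho)\ge c(\eta)$ on $\mathcal T(\eta)$.

\textbf{Step 2 (Upper bound).}
Under the joint law, $\EX e^{-\imath}=1$ and $\EX e^{\imath}=1+\chi^2$. Put $a=\frac12\log(1+\chi^2)$. The function $x\mapsto\cosh\sqrt x$ is increasing and convex, since its power series has positive coefficients. Hence
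\[
\cosh\sqrt V\le\cosh\sqrt{\EX(\imath-a)^2}\le\EX\cosh(\imath-a)=\sqrt{1+\chi^2}.
\]
Thus $\sinh^2\sqrt V\le\chi^2$.

\textbf{Step 3 (Equality).}
The BSC with crossover probability $(1-\eta)/2$ and uniform input lies in $\mathcal T(\eta)$. It has $\chi^2=\eta^2$ and $V=(1-\eta^2)\artanh^2\eta=c(\eta)\chi^2$.

For the upper bound, take an additive-noise channel on $\mathbb Z_{2m+1}$ with uniform input. Let the noise give mass $1/(2m)$ to each of $m$ symbols and $1/(2m+2)$ to each of the others. Then $V=\frac14\log^2(1+1/m)$ and $\chi^2=1/(4m(m+1))=\sinh^2\sqrt V$. This channel lies in $\mathcal T(1/(2m))$, and $V/\chi^2\to1$ as $m\to\infty$.
\end{proof}

Within a column, $\imath$ ranges over an interval of length at most $\ell$, so $\sigma_j^2\le\ell^2/4$. Then \eqref{eq:disp} gives $\chi^2\le\rho^2/(1-\rho^2)$, and therefore $C=O(\rho^2)$.

\subsection{Uniform Achievability}

\begin{proposition}[Achievability at every blocklength]
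\label{prop:ach}
There is a constant $K_0$ such that, for every channel with $\rho\le\rho_0$, every $\pi$ and every $n\ge1$,
\[
\log M^*_{\max}\ge nI-z\sqrt{nV}+\tfrac12\log(1+n\chi^2)-K_0 .
\]
\end{proposition}

\begin{proof}
Put $\sigma^2=nV$ and $\tau^2=nW$. Theorem~\ref{thm:disp} gives $\tau^2\ge c(\rho)\sigma^2\ge e^{-\ell}\sigma^2$. If $\sigma$ is below any fixed constant, the claim follows from \eqref{eq:orders} and $M^*_{\max}\ge1$. So assume that $\sigma$ is large.

\textbf{Step 1 (Random code).}
For a threshold $\gamma$, draw $M_0=\lceil\sigma e^\gamma\rceil$ words $X_m$ independently from $\pi^n$. On output $Y$, decode by maximising $S_m=\log(t_{X_m}(Y)/s^n(Y))$. Given the codebook and that $m$ is sent, let $\alpha_m$ be the probability that $S_m<\gamma$. Let $\beta_m$ be the probability that $S_{m'}\ge S_m\ge\gamma$ for some $m'\ne m$. Message $m$ has error probability at most $\alpha_m+\beta_m$.

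Let $\tau(y)^2$ be the sum of $\sigma_j^2$ over the letters $j$ of $y$. Given $Y=y$, the variable $S_m$ is a sum of independent terms with total variance $\tau(y)^2$. A change of measure and \eqref{eq:exp} give, for $m'\ne m$,
\[
\PR[S_{m'}\ge t\mid Y=y]=\EX\bigl[e^{-S_m}\mathbf 1\{S_m\ge t\}\mid Y=y\bigr]\le\frac{(1+2\ell)e^{-t}}{\tau(y)} .
\]
The variable $\tau(Y)^2$ has mean $\tau^2$ and variance at most $\ell^2\tau^2/4$. By Chebyshev's inequality, $\PR[\tau(Y)<\tau/2]\le\min\{1,\ell^2/\tau^2\}\le\ell/\tau$. The union bound and another use of \eqref{eq:exp} yield
\begin{equation}
\EX\beta_m\le\frac\ell\tau+\frac{2(1+2\ell)\sigma}{\tau}\,\EX\bigl[e^{\gamma-S_m}\mathbf 1\{S_m\ge\gamma\}\bigr]
\le\frac{\ell+2(1+2\ell)(1+4\ell)}{\tau}\le\frac B\sigma,
\label{eq:beta}
\end{equation}
where $B=2(1+4\ell)^2e^{\ell/2}$.

\textbf{Step 2 (Good codewords).}
Put $d=D(t_{X_m}\|s^n)$, $v=V(t_{X_m}\|s^n)$ and $\zeta=d-zv/(2\sigma)$. Then $\EX d=nI$ and $\EX v\le\sigma^2$, so $\EX\zeta\ge nI-z\sigma/2$. The variable $\zeta$ is a sum of independent terms, each within a constant $b>0$ of its mean. We have
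\[
\PR[\zeta\ge\EX\zeta-4b]\ge1/4 .
\]
This follows from \eqref{eq:BE} if $\Var\zeta\ge16b^2$, and from Cantelli's inequality otherwise.

Since $\Var d\le\ell nI$, the event $|d-nI|\le nI/2$ has probability at least $15/16$ for large $\sigma$. On this event $v\asymp\sigma^2$, by Lemma~\ref{lem:mom}. Also, $\beta_m\le16B/\sigma$ with probability at least $15/16$. Call $m$ good if all three events occur. Some codebook has at least $M_0/8$ good messages.

\textbf{Step 3 (Expurgation).}
For good $m$, the inequality $\sqrt v\le v/(2\sigma)+\sigma/2$ gives
\[
d-z\sqrt v\ge\zeta-z\sigma/2\ge nI-z\sigma-4b .
\]
Take $\gamma=nI-z\sigma-A$. By \eqref{eq:BE},
\[
\alpha_m+\beta_m\le\Phi\Bigl(-z-\frac{A-4b}{\sqrt v}\Bigr)+\frac{2\ell}{\sqrt v}+\frac{16B}\sigma .
\]
By \eqref{eq:slope}, this is at most $\varepsilon$ if we first choose a large constant $A$ and then require $\sigma$ to be large. Keeping the good messages gives $\log M^*_{\max}\ge\gamma+\log(\sigma/8)$. Finally, $\sigma^2\asymp1+n\chi^2$.
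\end{proof}

\begin{remark}[An explicit form]
Step 1 is valid for every $\sigma>0$ and every $\gamma$. Bounding $\EX\alpha_m$ by \eqref{eq:BE} gives
\[
\log M^*_{\rm avg}\ge nI-\sigma\,Q^{-1}\Bigl(\varepsilon-\frac{B+2\ell}\sigma\Bigr)+\log\sigma
\qquad\text{whenever }\varepsilon\sigma>B+2\ell .
\]
We have not tried to optimise the constants, here or below.
\end{remark}

\subsection{Tilting Lemma}

For $\lambda>0$ define
\[
F(\lambda)=\max_\pi\bigl\{I(\pi)-\tfrac\lambda2V(\pi)\bigr\}.
\]
The next lemma extends the condition $D(t_i\|s^*)\le C$ to this objective. It uses only first-order optimality, so concavity is not needed.

\begin{lemma}[Output law tilted by column means]
\label{lem:tilt}
For every small $\lambda>0$ there is an output law $q$ such that $|\log(t_{ij}/q_j)|\le2\ell$ for all $i,j$, and every row $i$ satisfies
\begin{align}
D(t_i\|q)-\tfrac\lambda2V(t_i\|q)&\le F(\lambda)+O(\lambda^2C),\label{eq:tiltA}\\
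\EX_{t_i}\log^2(s^*/q)&=O(\lambda C).\label{eq:tiltB}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi$ attain $F(\lambda)$, and let $s,\imath,I,V,\mu_j$ refer to $\pi$. Write $\EX_i$ for expectation over $j$ under $t_i$, and set
\[
g_j=\mu_j-I,\qquad d_i=D(t_i\|s),\qquad v_i=V(t_i\|s),\qquad U_i=\EX_i(\imath_{ij}-I)^2=v_i+(d_i-I)^2 .
\]
We have $0\le\mu_j\le\ell$, $\EX_s\mu=I\le C$ and $t_i\le e^\ell s$. Hence $\EX_sg=0$, and each of $\EX_sg^2$, $\EX_i|g|$ and $\EX_ig^2$ is $O(C)$.

\textbf{Step 1 (Optimality).}
Move from $\pi$ along the segment towards the point mass at $i$. At $\pi$, the derivative of every $\imath_{i'j}$ is $-\delta_{ij}$. The derivative of $I$ is therefore $d_i-I$, and that of $V$ is
\[
U_i-V-2\sum_js_j\delta_{ij}g_j=U_i-V-2\EX_ig .
\]
The derivative of $I-\lambda V/2$ is nonpositive, so
\begin{equation}
d_i+\lambda\EX_ig-\tfrac\lambda2U_i\le I-\tfrac\lambda2V=F(\lambda).
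\label{eq:kkt}
\end{equation}
By Lemma~\ref{lem:mom}, $U_i\le2\EX_i\imath_{ij}^2+2I^2=O(d_i+C)$. Thus $d_i\le I+O(\lambda(d_i+C))$. For small $\lambda$ this implies
\begin{equation}
d_i=O(C),\qquad v_i=O(C),\qquad d_i\le I+O(\lambda C).
\label{eq:rows}
\end{equation}

\textbf{Step 2 (Recentring).}
We claim that
\begin{equation}
d_i+\lambda\EX_ig-\tfrac\lambda2v_i\le F(\lambda)+O(\lambda^2C).
\label{eq:kkt2}
\end{equation}
This is immediate if $d_i+\lambda\EX_ig\le F(\lambda)$. Otherwise $d_i-I>-\lambda V/2-\lambda\EX_ig\ge-O(\lambda C)$. With \eqref{eq:rows} this gives $U_i-v_i=O(\lambda^2C^2)$. Since $C=O(1)$, the claim follows from \eqref{eq:kkt}.

\textbf{Step 3 (Tilting).}
Let $q_j=s_je^{-\lambda g_j}/Z$, where $Z$ normalises. The range of $g$ has length at most $\ell$, so $|\log(q_j/s_j)|\le\ell$ for $\lambda\le1$. Since $\EX_sg=0$, we have $0\le\log Z=O(\lambda^2C)$. From $\log(t_{ij}/q_j)=\imath_{ij}+\lambda g_j+\log Z$ and the Cauchy--Schwarz inequality,
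\[
D(t_i\|q)=d_i+\lambda\EX_ig+O(\lambda^2C),\qquad V(t_i\|q)=v_i+O(\lambda C).
\]
Together with \eqref{eq:kkt2}, this proves \eqref{eq:tiltA}.

By \eqref{eq:rows}, it also gives $D(t_i\|q)\le C+O(\lambda C)$ for every $i$. The $\pi^*$-average of the left side is $C+D(s^*\|q)$, so $D(s^*\|q)=O(\lambda C)$. Now \eqref{eq:tiltB} follows from Lemma~\ref{lem:mom}, because $|\log(s^*/q)|\le2\ell$ and $t_i\le e^\ell s^*$.
\end{proof}

\subsection{Alphabet-Free Normal Approximation}

\begin{theorem}[Uniform normal approximation]
\label{thm:main}
Let $\varepsilon\in(0,1/2)$ and $\rho_0<1$. There is $K=K(\varepsilon,\rho_0)$ such that every DMC with $\rho\le\rho_0$ satisfies, for all $n\ge1$,
\begin{equation}
-K\le\log M^*-N-\tfrac12\log(1+nC)\le\log\bigl(1+\rho(nC)^{1/4}\bigr)+K .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Fano's inequality gives $(1-\varepsilon)\log M^*\le\kappa+\log2$. With $0\le N\le\kappa$, this settles the case of bounded $\kappa$. Assume that $\kappa$ is large.

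\textbf{Step 1 (Lower bound).}
An input attaining $N$ has $nI\ge N\ge\kappa/2$, so $n\chi^2\asymp\kappa$. Apply Proposition~\ref{prop:ach}.

\textbf{Step 2 (A one-parameter mixture).}
For integers $r$ with $|r|\le\ell\kappa^{1/4}+2$, define
\[
a_r=\sqrt{2\kappa}\,\exp(r\kappa^{-1/4}),\qquad\lambda_r=z/a_r,\qquad N_r=nF(\lambda_r)-za_r/2 .
\]
Then $a_r\asymp\sqrt\kappa$ and $a_{r+1}-a_r\asymp\kappa^{1/4}$. Also $N_r\le N$, because $nV/(2a_r)+a_r/2\ge\sqrt{nV}$. Let $q_r$ be given by Lemma~\ref{lem:tilt} for $\lambda_r$. For a constant $A$, consider the measure
\[
\nu=e^N(s^*)^n+\sum_re^{N_r+A}q_r^n
\]
on output words. We show that, for large $A$, every input word $x$ satisfies
\begin{equation}
\PR_{Y\sim t_x}\bigl[t_x(Y)\le\nu(Y)\bigr]\ge\varepsilon+\kappa^{-1/2}.
\label{eq:cover}
\end{equation}
Put $d_x=D(t_x\|(s^*)^n)\le\kappa$ and $\omega_x^2=V(t_x\|(s^*)^n)$. Lemma~\ref{lem:mom}, applied to each letter, gives
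\begin{equation}
2e^{-2\ell}d_x\le\omega_x^2\le2e^{2\ell}d_x .
\label{eq:omega}
\end{equation}

\textbf{Step 3 (Words with $d_x\le\kappa-\kappa^{3/4}$).}
Here $N-d_x\ge\kappa^{3/4}/2$ and $\omega_x^2=O(\kappa)$. By Chebyshev's inequality, $t_x(Y)\le e^N(s^*)^n(Y)$ with probability $1-O(\kappa^{-1/2})$. This proves \eqref{eq:cover} for such words.

\textbf{Step 4 (Words with $d_x>\kappa-\kappa^{3/4}$).}
By \eqref{eq:omega}, $|\log(\omega_x/\sqrt{2\kappa})|\le\ell+\kappa^{-1/4}$. So some $r$ in the grid has $|a_r-\omega_x|=O(\kappa^{1/4})$. Put $d=D(t_x\|q_r^n)$ and $\omega^2=V(t_x\|q_r^n)$. Minkowski's inequality, independence of the output letters and \eqref{eq:tiltB} give
\[
|\omega-\omega_x|\le\Bigl(\Var_{t_x}\log\frac{(s^*)^n}{q_r^n}\Bigr)^{1/2}=O(\sqrt{\lambda_r\kappa})=O(\kappa^{1/4}).
\]
Thus $|\omega-a_r|=O(\kappa^{1/4})$ and $\omega\asymp\sqrt\kappa$. Sum \eqref{eq:tiltA} over the letters of $x$, noting that $\lambda_r^2\kappa=O(1)$. This gives
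\[
d-z\omega\le nF(\lambda_r)+\frac{z\omega^2}{2a_r}-z\omega+O(1)
=N_r+\frac{z(\omega-a_r)^2}{2a_r}+O(1)\le N_r+A_0
\]
for a constant $A_0$. By \eqref{eq:BE},
\[
\PR\Bigl[\log\frac{t_x(Y)}{q_r^n(Y)}\le N_r+A\Bigr]\ge\Phi\Bigl(-z+\frac{A-A_0}\omega\Bigr)-\frac{4\ell}\omega .
\]
By \eqref{eq:slope}, this is at least $\varepsilon+\kappa^{-1/2}$ if we first choose a large constant $A$ and then require $\kappa$ to be large. This completes the proof of \eqref{eq:cover}.

\textbf{Step 5 (Counting).}
Take a code with words $x_m$, disjoint decoding sets $\mathcal D_m$ and average error at most $\varepsilon$. By \eqref{eq:cover},
\[
t_{x_m}(\mathcal D_m)\le1-\varepsilon-\kappa^{-1/2}+\nu(\mathcal D_m).
\]
Averaging over $m$ shows that the code size is at most $\sqrt\kappa$ times the total mass of $\nu$. Hence
\begin{equation}
M^*_{\rm avg}\le\sqrt\kappa\,\Bigl(e^N+e^A\sum_re^{N_r}\Bigr).
\label{eq:sum}
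\end{equation}
The sum has $O(1+\rho\kappa^{1/4})$ terms, each at most $e^N$.
\end{proof}

\section{The Two Extremes of the Third-Order Term}
\label{sec:extremes}

\subsection{Binary-Input and Symmetric Channels}

\begin{corollary}[Bounded remainder]
\label{cor:special}
Let $\rho\le\rho_0$. Suppose that $T$ has two inputs, or that $V(t_i\|s^*)$ is the same for all $i$. Then, for all $n\ge1$,
\[
\log M^*=nC-z\sqrt{nV(\pi^*)}+\tfrac12\log(1+nC)+O(1).
\]
\end{corollary}

The second hypothesis holds for every channel that is symmetric in Gallager's sense, since the law of $\log(t_i/s^*)$ under $t_i$ then does not depend on $i$.

\begin{proof}
As before, we may assume that $\kappa$ is large. The lower bound is Proposition~\ref{prop:ach} at $\pi^*$. For the upper bound put $V_*=V(\pi^*)\asymp C$ and $f=C-I(\pi)$. We first show that every $\pi$ satisfies
\begin{equation}
\sqrt{V(\pi)}\ge\sqrt{V_*}-O(\sqrt f).
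\label{eq:stable}
\end{equation}
Lemma~\ref{lem:change} with $q=s^*$ gives $D(s\|s^*)\le f$ and $\sqrt{V(\pi)}\ge\sqrt{\bar V}-O(\sqrt f)$, where $\bar V=\sum_i\pi_iV(t_i\|s^*)$. Under the second hypothesis $\bar V=V_*$, and \eqref{eq:stable} follows.

With two inputs, put $u=\pi_1-\pi_1^*$ and $H=\sum_j(t_{1j}-t_{2j})^2/s_j^*$. Then $\chi^2(s\|s^*)=u^2H$ and $C\asymp\chi^2(\pi^*)=\pi_1^*\pi_2^*H\le H$. Lemma~\ref{lem:mom} gives $u^2C=O(f)$. Each $V(t_i\|s^*)$ is $O(C)$, so
\[
\bigl|\sqrt{\bar V}-\sqrt{V_*}\bigr|\le|\bar V-V_*|/\sqrt{V_*}=O(|u|\sqrt C)=O(\sqrt f).
\]
This proves \eqref{eq:stable} in both cases.

Put $\sigma_*=\sqrt{nV_*}$. By \eqref{eq:stable},
\[
N\le\kappa-z\sigma_*+\sup_{f\ge0}\bigl\{-nf+O(\sqrt{nf})\bigr\}=\kappa-z\sigma_*+O(1).
\]
By convexity of the square, \eqref{eq:stable} also gives $V(\pi)\ge V_*-O(\sqrt{Cf})$. Maximising over $f$ again, we get $F(\lambda)\le C-\lambda V_*/2+O(\lambda^2C)$. Hence
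\[
N_r\le\kappa-z\sigma_*-\frac{z(a_r-\sigma_*)^2}{2a_r}+O(1).
\]
The $a_r$ have order $\sqrt\kappa$ and spacing of order $\kappa^{1/4}$, so $\sum_r\exp(-z(a_r-\sigma_*)^2/(2a_r))=O(1)$. Insert these bounds in \eqref{eq:sum}.
\end{proof}

\subsection{Channels Attaining the Upper Bound}

We now construct many subchannels with the same normal approximation but different dispersions. Each also emits a slightly biased bit. Mixing subchannels within a codeword does not pay, because the loss in the dispersion term outweighs the information carried by the bits. Choosing one subchannel for the whole codeword costs nothing, and the bits convey that choice.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $\varepsilon\in(0,1/2)$. There are an absolute constant $c_1>0$ and a constant $K_1=K_1(\varepsilon)$ with the following property. For every $\eta\in(0,1)$ and $n\ge1$, some channel with six outputs lies in $\mathcal T(\eta)$ under every input law, has $c_1\eta^2\le C\le3c_1\eta^2$, and satisfies
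\[
\log M^*_{\max}\ge N+\tfrac12\log(1+nC)+\log\bigl(1+\eta(nC)^{1/4}\bigr)-K_1 .
\]
\end{theorem}

\begin{proof}
The channel below has $\rho\le1/2$, so all constants depend on $\varepsilon$ alone.

\textbf{Step 1 (Ternary noise).}
Let $u$ be uniform on $\mathbb Z_3$, and let $w(y)=\frac13(1+r\cos(\phi+2\pi y/3))$ with $0\le r\le1/2$. Under $u$, the second and third moments of $3w-1$ are $r^2/2$ and $r^3\cos(3\phi)/4$. Taylor expansion gives, with absolute constants,
\[
D(w\|u)=\frac{r^2}4-\frac{r^3\cos3\phi}{24}+O(r^4),\qquad V(w\|u)=\frac{r^2}2+O(r^4).
\]
The divergence is strictly increasing in $r$, by strict convexity. So for small $D>0$, the equation $D(w\|u)=D$ has a unique solution $r(\phi)=2\sqrt D+O(D)$, which is continuous in $\phi$. Along this curve,
\[
V(w\|u)-2D=\tfrac23D^{3/2}\cos3\phi+O(D^2).
\]
By the intermediate value theorem, every pair $(D,v)$ with $D$ below an absolute constant and $|v-2D|\le\frac12D^{3/2}$ equals $(D(w\|u),V(w\|u))$ for some $w$ with $r\le3\sqrt D$.

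\textbf{Step 2 (The channel).}
Put $d=c_1\eta^2$ with $c_1$ small, and $\omega_0=\sqrt{2nd}$. First suppose that $\omega_0$ is large, and in particular that $\omega_0\ge z$. Define
\[
\Delta=\sqrt{\max\{1,8/z\}\,\omega_0},\qquad G=1+\Bigl\lfloor\frac{\sqrt d\,\omega_0}{12\Delta}\Bigr\rfloor .
\]
For $\theta=0,\dots,G-1$, set
\[
\omega_\theta=\omega_0+\theta\Delta,\qquad v_\theta=\omega_\theta^2/n,\qquad d_\theta=d+z\theta\Delta/n,\qquad b_\theta=\theta/\sqrt n .
\]
Then $nd_\theta-z\omega_\theta$ has the same value $\bar N=nd-z\omega_0$ for all $\theta$. Since $\theta\Delta\le\sqrt d\,\omega_0/12$ and $z\le\omega_0\le n$, we have
\[
\omega_0\le\omega_\theta\le2\omega_0,\qquad d\le d_\theta\le2d,\qquad0\le b_\theta\le\sqrt d,
\]
and
\[
0\le n(v_\theta-2d_\theta)=\theta\Delta(2\omega_0+\theta\Delta-2z)\le3\omega_0\theta\Delta\le\tfrac12nd^{3/2}.
\]
Step 1 provides a noise law $w_\theta$ with divergence $d_\theta$ and variance $v_\theta$. Let $p_\theta(e)=(1+eb_\theta)/2$ for $e=\pm1$. The channel has inputs $(\theta,a)$ and outputs $(y,e)$, with $a,y\in\mathbb Z_3$, and
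\[
t_{(\theta,a),(y,e)}=w_\theta(y-a)\,p_\theta(e).
\]
Every entry is $\frac16(1+O(\sqrt d))$, with an absolute constant. For small $c_1$, the channel therefore has $\rho\le1/2$ and lies in $\mathcal T(\eta)$ under every input law. Using only $\theta=0$ shows that $C\ge d$. Comparing each row with the uniform output law gives $C\le\max_\theta(d_\theta+b_\theta^2)\le3d$. Thus
\begin{equation}
\omega_0\asymp\sqrt{nC},\qquad G\asymp1+\eta(nC)^{1/4}.
\label{eq:G}
\end{equation}

If $\omega_0$ is bounded by a constant, use the same channel with $G=1$. Then $nC$ is bounded, and the claimed inequality holds for a large $K_1$. From now on $\omega_0$ is large.

\textbf{Step 3 (No input does much better than $\bar N$).}
Take any input law. In this step, $\EX$ and $\Var$ refer to its marginal on $\theta$. Let $\bar b=\EX b_\theta$ and $q(y,e)=(1+e\bar b)/6$, which is a mixture of rows. Bounding the binary divergence by $\chi^2$ and using the product structure, we get
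\[
D(t_{(\theta,a)}\|q)\le d_\theta+2(b_\theta-\bar b)^2,\qquad V(t_{(\theta,a)}\|q)\ge v_\theta .
\]
With $f=nD(s\|q)$, Lemma~\ref{lem:change} gives
\[
nI-z\sqrt{nV}\le\bar N+2\Var\theta-z\Bigl(\sqrt{\EX\omega_\theta^2}-\EX\omega_\theta\Bigr)-f+O(\sqrt f).
\]
By the choice of $\Delta$,
\[
\sqrt{\EX\omega_\theta^2}-\EX\omega_\theta=\frac{\Var\omega_\theta}{\sqrt{\EX\omega_\theta^2}+\EX\omega_\theta}
\ge\frac{\Delta^2\Var\theta}{4\omega_0}\ge\frac2z\Var\theta .
\]
Hence $N\le\bar N+O(1)$.

\textbf{Step 4 (A union of $G$ codes).}
Let $\gamma=\bar N-A$, where $A$ is a constant. Since $\bar N=\omega_0^2/2-z\omega_0$, we have $\gamma\ge0$ for large $\omega_0$. For each $\theta$, draw $M_0=\lceil\omega_0e^\gamma\rceil\le2\omega_0e^\gamma$ words. In each of them the first input coordinate is always $\theta$, and the second coordinates are independent and uniform. Decode all $GM_0$ words jointly by maximum likelihood.

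Write the output word as $(Y,E)$. A word in group $\theta$ with second coordinates $\mathbf a$ has likelihood $3^{-n}e^{S}p_\theta^n(E)$, where $S=\log(3^nw_\theta^n(Y-\mathbf a))$. Suppose that this word is sent. Then $S$ has mean $nd_\theta$ and variance $\omega_\theta^2$, it is independent of $E$, and its law does not depend on $\mathbf a$. By \eqref{eq:BE},
\begin{equation}
\PR[S<\gamma]\le\Phi(-z-A/\omega_\theta)+O(1/\omega_0).
\label{eq:miss}
\end{equation}

Consider another word, in group $\theta'$, with second coordinates $\mathbf a'$ and score $S'$. Given the sent word and the output, $Y-\mathbf a'$ is uniform. A change of measure to $w_{\theta'}^n$ and \eqref{eq:exp} give $\PR[S'\ge t]=O(e^{-t}/\omega_0)$. This word ties or wins exactly when $S'\ge S+\log(p_\theta^n(E)/p_{\theta'}^n(E))$. By the union bound, the conditional probability that some word ties or wins is at most $\min\{1,B_1\Lambda e^{\gamma-S}\}$, where $B_1\ge1$ is a constant and
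\[
\Lambda=\sum_{\theta'}\frac{p_{\theta'}^n(E)}{p_\theta^n(E)}\ge1 .
\]
For one bit,
\[
\sum_e\sqrt{p_\theta(e)p_{\theta'}(e)}=1-\tfrac12\sum_e\bigl(\sqrt{p_\theta(e)}-\sqrt{p_{\theta'}(e)}\bigr)^2\le1-\frac{(b_\theta-b_{\theta'})^2}{16}.
\]
Jensen's inequality and subadditivity of the square root now give
\[
\EX\log\Lambda\le2\log\EX\sqrt\Lambda\le2\log\sum_{m\in\mathbb Z}e^{-m^2/16}=O(1).
\]

\textbf{Step 5 (Expurgation).}
Given the codebook, let $\beta$ be the probability that $S\ge\gamma$ and some other word ties or wins. Apply \eqref{eq:exp} conditionally on $E$. It gives $\EX\beta\le B_2/\omega_0$, with a constant $B_2$ that does not depend on $A$. By Markov's inequality, in some codebook at least half of the words have $\beta\le2B_2/\omega_0$. By \eqref{eq:miss} and \eqref{eq:slope}, these words have error probability at most $\varepsilon$, if we first choose $A$ large and then require $\omega_0$ to be large. Therefore
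\[
\log M^*_{\max}\ge\log(GM_0/2)\ge\bar N+\log\omega_0+\log G-O(1).
\]
Step 3 and \eqref{eq:G} finish the proof.
\end{proof}

\begin{remark}[The coefficient $3/4$]
Fix $\eta\in(0,1)$ and $\varepsilon\in(0,1/2)$. Theorems~\ref{thm:main} and~\ref{thm:sharp} give
\[
\sup_{T\in\mathcal T(\eta)}\,(\log M^*-N)=\tfrac34\log n+O_{\varepsilon,\eta}(1),
\]
where the supremum ranges over all finite alphabets. The extremal channel depends on $n$ and has order $n^{1/4}$ inputs, so there is no conflict with \eqref{eq:fixed}. At the other extreme, if $n\rho^6=O(1)$, then $\rho(nC)^{1/4}=O(1)$, and \eqref{eq:main} determines $\log M^*$ to within a constant for every such channel.
\end{remark}

\section{Uniformly Certified Design Rate}
\label{sec:cert}

\subsection{Arithmetic Intervals}

Since $\artanh\eta\ge\eta+\eta^3/3$ and $\sinh^2x\ge x^2+x^4/3$, Theorem~\ref{thm:disp} gives, on $\mathcal T(\eta)$ with $\eta<1$,
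\begin{equation}
(1-\eta^2)\Bigl(1+\frac{\eta^2}3\Bigr)^2\chi^2\le V\le\frac{2\chi^2}{1+\sqrt{1+4\chi^2/3}} .
\label{eq:arith}
\end{equation}
This interval uses the same two numbers as \eqref{eq:old} and contains no logarithm. Table~\ref{tab:V} compares the two on examples from \cite{TNB}.

\begin{table}[t]
\centering
\caption{Dispersion intervals under uniform input (BAC: binary asymmetric channel). All columns but the last are from \cite{TNB}.}
\label{tab:V}
\begin{tabular}{lcccc}
\toprule
Channel & $\eta$ & $V$ & Interval \eqref{eq:old} & Interval \eqref{eq:arith}\\
\midrule
BSC(0.30) & 0.4000 & 0.15076 & $[0.03592,\,0.62862]$ & $[0.14911,\,0.15228]$\\
BSC(0.40) & 0.2000 & 0.03946 & $[0.02111,\,0.07540]$ & $[0.03943,\,0.03949]$\\
BAC(0.30,\,0.35) & 0.3684 & 0.11745 & $[0.03252,\,0.42590]$ & $[0.11595,\,0.11816]$\\
\bottomrule
\end{tabular}
\end{table}

For higher accuracy we truncate the classical $\artanh$ series for the logarithm. For $k\ge1$, let $I_k$ and $V_k$ be the mean and variance, under $\pi_it_{ij}$, of
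\[
L_k=2\sum_{m=0}^{k-1}\frac{u_{ij}^{2m+1}}{2m+1},\qquad u_{ij}=\frac{t_{ij}-s_j}{t_{ij}+s_j}.
\]
Both are rational functions of $T$ and $\pi$.

\begin{proposition}[Intervals of order $k$]
\label{prop:series}
For $\rho<1$, every $\pi$ and every $k\ge1$,
\[
|I-I_k|\le\tfrac12\rho^{2k-1}\chi^2,\qquad\bigl|\sqrt V-\sqrt{V_k}\bigr|\le\rho^{2k}\sqrt{\chi^2}.
\]
\end{proposition}

\begin{proof}
We have $\imath=2\artanh u$, so $|u|\le\min\{\rho,|\imath|/2\}$. Comparing the tail of the series with the whole series gives $|\imath-L_k|\le u^{2k}|\imath|$. This is at most $\frac12\rho^{2k-1}\imath^2$, and also at most $\rho^{2k}|\imath|$. Now use $\EX\imath^2\le\chi^2$ and Minkowski's inequality.
\end{proof}

\subsection{The Rate and Its Gap}

\begin{definition}[Certified rate of order $k$]
With $K_0$ from Proposition~\ref{prop:ach}, let
\[
R_k(\pi)=I_k-\tfrac12\rho^{2k-1}\chi^2-\frac z{\sqrt n}\Bigl(\sqrt{V_k}+\rho^{2k}\sqrt{\chi^2}\Bigr)+\frac{\log(1+n\chi^2)}{2n}-\frac{K_0}n .
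\]
\end{definition}

The only logarithm is that of a single scalar. Rounding its argument down to a power of two costs at most $(\log2)/(2n)$.

\begin{theorem}[Uniform certification gap]
\label{thm:cert}
Let $\varepsilon\in(0,1/2)$, $\rho\le\rho_0<1$ and $R^*=n^{-1}\log M^*$. For all $n,k\ge1$ and all $\pi$, we have $R_k(\pi)\le R^*$. Moreover,
\begin{equation}
R^*-\max_\pi R_k(\pi)\le O(\rho^{2k-1}C)+\frac{\log(1+\rho(nC)^{1/4})+O(1)}n .
\label{eq:gap}
\end{equation}
For the channels of Corollary~\ref{cor:special}, $R^*-R_k(\pi^*)=O(\rho^{2k-1}C+1/n)$. The constants depend only on $\varepsilon$ and $\rho_0$.
\end{theorem}

\begin{proof}
Let $nR(\pi)$ be the lower bound in Proposition~\ref{prop:ach}. By Proposition~\ref{prop:series} and $\chi^2=O(C)$,
\[
0\le R(\pi)-R_k(\pi)\le\rho^{2k-1}\chi^2+2z\rho^{2k}\sqrt{\chi^2/n}
\le\rho^{2k-1}\chi^2+z\bigl(\rho^{4k}\chi^2+1/n\bigr)=O(\rho^{2k-1}C+1/n).
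\]
The first inequality shows that $R_k(\pi)\le R^*$. If $\pi$ attains $N$, or if $\pi=\pi^*$, then $1+n\chi^2\asymp1+nC$ by \eqref{eq:orders}. The two gap bounds now follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:special}.
\end{proof}

The first term of \eqref{eq:gap} is $O(\rho^{2k+1})$, so $k=O(1+\log n)$ terms reduce it to $O(1/n)$. By Theorem~\ref{thm:sharp}, the logarithmic term cannot be removed for any certificate bounded above by $(N+\frac12\log(1+nC)+O(1))/n$.

\section{Conclusion}

We have found the best constants relating dispersion to chi-squared information on $\mathcal T(\eta)$ for every $\eta<1$. For $\varepsilon<1/2$, we have also determined, up to an alphabet-free constant, the extreme errors of the optimised normal approximation on this class. The third-order term ranges from $\frac12\log(1+nC)$ to $\frac12\log(1+nC)+\log(1+\eta(nC)^{1/4})$, and both ends occur. These bounds give arithmetic rate certificates that are valid at every blocklength.

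Three problems remain open. We do not locate every individual channel within this range. Our extremal channels use a growing input alphabet, and we do not know the worst case for a fixed number of inputs greater than two. Finally, our constants diverge as $\rho_0\to1$, so channels with zero entries require another argument.

\end{document}
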